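# EXACT DUAL STEPSIZE BOUNDS FOR THE AUXILIARY PROBLEM PRINCIPLE WITH SMALL PRIMAL STEPS

Claude

*Autonomous unpublished manuscript*

**Résumé**

Nous déterminons exactement les pas duaux qui garantissent la convergence du principe du problème auxiliaire lorsque le pas primal est assez petit. Le cadre est celui des problèmes d'équilibre fortement monotones, à données lipschitziennes et à contraintes convexes, qui admettent un multiplicateur. Le seuil dépend du conditionnement de la fonction auxiliaire.

**Abstract**

We determine exactly which dual stepsizes guarantee convergence of the primal-dual auxiliary problem principle for all sufficiently small primal stepsizes. The setting is that of strongly monotone equilibrium problems with Lipschitz data, cone-convex constraints and a Lagrange multiplier. In the worst case, an auxiliary function with condition number $\chi$ acts as a delay of $\frac12(\sqrt\chi-1)/(\sqrt\chi+1)$ iterations in the dual step. This worst case occurs in dimension one, for a Baire-generic auxiliary function. The delay vanishes for each fixed piecewise $C^2$ auxiliary function with finitely many polyhedral pieces, provided that the ground set is compact and Slater's condition holds.

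**Keywords:** Equilibrium problem, auxiliary problem principle, decomposition, Bregman distance, periodic orbit.

## 1 Introduction

Classical convergence proofs for decomposition schemes of Arrow–Hurwicz type impose a bound on $\rho\tau^2/\beta$ (Cohen [2], Cohen and Zhu [3], He, You and Yuan [7]). Here $\rho$ is the dual stepsize, $\beta$ the modulus of strong monotonicity and $\tau$ the Lipschitz constant of the constraint mapping $\Theta$. For equilibrium problems, Marcotte and Zhu [8, Theorem 6] require $\rho\tau^2<\beta$. They also assume that the auxiliary function, which we call the *kernel*, has a Lipschitz gradient. Its Lipschitz constant occurs in none of their stepsize conditions. We ask what this constant controls.

Let the dual step use $(1-d)\Theta(x^{k+1})+d\,\Theta(x^k)$, where the real number $d$ is the *lag*. Algorithm 2 of [8] is displayed with $d=1$ and analyzed with $d=0$. Consider kernels that are strongly convex with modulus $b$ and have an $L$-Lipschitz gradient. Under the assumptions of Section 2, we prove that convergence for all small primal stepsizes is guaranteed **if and only if**

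$$\rho\tau^2\Big(d+\frac q2\Big)<\beta,\qquad\text{where}\quad q=\frac{\sqrt L-\sqrt b}{\sqrt L+\sqrt b}. \tag{1}$$

Thus the largest dual stepsize valid for all kernels is $2\beta/\tau^2$ when $d=0$, and $2\beta/(3\tau^2)$ when $d=1$. For a fixed piecewise $C^2$ kernel, on a compact set and under Slater's condition, the term $q/2$ can be deleted. We do not optimize the primal stepsize.

With full extrapolation ($d=-1$), methods with Bregman kernels are known to need no bound on $\rho\tau^2/\beta$ (Chambolle and Pock [1], Hamedani and Aybat [5]). Without extrapolation, the closest results known to us are ergodic and regret bounds for bilinear games, with Euclidean projections (Nan et al. [9], [10]) or regular mirror maps (Wibisono, Tao and Piliouras [14], Nan and Kroer [11]). They do not give a threshold of the form (1).

We borrow three ideas. The asymmetry of a Bregman distance is identified as a source of energy drift in [14]. Testing optimality conditions at shifted iterates underlies the multipliers of Zames and Falb [15]. Interpolating a monotone function through sampled sinusoids is due to Seiler and Carrasco [13], and Goujaud, Taylor and Dieuleveut [4] build related cycles for the heavy-ball method.

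## 2 Basic definitions and properties

Let $X\subseteq R^n$ be closed and convex, and let $C\subseteq R^m$ be a closed convex cone. We write $C^*=\{p:\langle p,c\rangle\ge0\ \ \forall c\in C\}$ and denote by $\Pi$ the projection onto $C^*$. The equilibrium problem asks for a point $x^*$ of $\Gamma=\{x\in X:\Theta(x)\in-C\}$ such that $\Phi(x^*,y)\ge0$ for all $y\in\Gamma$.

Our standing assumptions are the following.

**(A1)** The function $\Phi(x,\cdot)$ is convex and differentiable, $\Phi(x,x)=0$, and $\Phi(x,y)+\Phi(y,x)\le-\beta\|x-y\|^2$ on $X$, with $\beta>0$. The mapping $F(x)=\nabla_y\Phi(x,x)$ is $\ell$-Lipschitz on $X$.

**(A2)** The mapping $\Theta$ is $\tau$-Lipschitz on $X$, and $\langle p,\Theta(\cdot)\rangle$ is convex for every $p\in C^*$.

**(A3)** The following system has a solution $(x^*,p^*)\in X\times C^*$:

$$\langle F(x^*),y-x^*\rangle+\langle p^*,\Theta(y)-\Theta(x^*)\rangle\ge0\qquad\forall y\in X, \tag{2}$$

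$$\langle\Theta(x^*),p-p^*\rangle\le0\qquad\forall p\in C^*. \tag{3}$$

**(A4)** The kernel $K:R^n\to R$ is strongly convex with modulus $b>0$, and its gradient $K'$ is $L$-Lipschitz.

By convexity, $F$ is strongly monotone with modulus $\beta$, and (2)–(3) is equivalent to the system (GES) of [8]. Assumption (A3) holds if $X$ is compact and Slater's condition

$$\text{(CQ)}\qquad\Theta(X)\cap(-\operatorname{int}C)\ne\emptyset$$

is satisfied [8, Section 3].

Given $\epsilon,\rho>0$, $d\in R$ and $(x^0,p^0)\in X\times C^*$, we study the following scheme.

**PRIMAL-DUAL ALGORITHM (lag $d$)**

PRIMAL STEP

Find $x^{k+1}\in X$ such that, for all $y\in X$,

$$\langle\epsilon F(x^k)+K'(x^{k+1})-K'(x^k),\,y-x^{k+1}\rangle+\epsilon\langle p^k,\Theta(y)-\Theta(x^{k+1})\rangle\ge0. \tag{4}$$

DUAL STEP

$$p^{k+1}=\Pi\big(p^k+\rho[(1-d)\Theta(x^{k+1})+d\,\Theta(x^k)]\big). \tag{5}$$

The primal step is a strongly convex program, which decomposes when $X$, $K$ and $\Theta$ are separable. For a given problem, kernel and lag, we call $\rho$ **admissible** if there is $\epsilon_0>0$ such that, for every $\epsilon\in(0,\epsilon_0]$ and every starting point, $(x^k,p^k)$ converges to a solution of (2)–(3).

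The Bregman distance $D(y,x)=K(y)-K(x)-\langle K'(x),y-x\rangle$ satisfies

$$\langle K'(y)-K'(x),z-y\rangle=D(z,x)-D(z,y)-D(y,x). \tag{6}$$

A **path** is a finite sequence $x^0,\dots,x^N$, extended by $x^k=x^0$ for $k<0$ and $x^k=x^N$ for $k>N$. We set $\Delta x_k=x^k-x^{k-1}$ and $g_k=K'(x^k)-K'(x^{k-1})$. With sums over all integers, let

$$V=\sum_k\|\Delta x_k\|^2,\qquad\mathcal D_t=\sum_kD(x^{k+t},x^k),\qquad G_t=\sum_k\langle g_k,x^{k+t}-x^k\rangle.$$

Note that $V\le2\mathcal D_1/b$. A **weight vector** is a finite family $\pi=(\pi_t)_{t\ge1}$ of nonnegative numbers with $\sum_tt\pi_t=1$. The kernel will affect the dual stepsize only through the constant $\lambda$ in the inequality

$$\sum_t\pi_tG_t\le\lambda\,\mathcal D_1. \tag{7}$$

**Lemma 1** *Under (A4), every path satisfies $G_1\le(1+\sqrt{L/b})\,\mathcal D_1$.*

**Proof.** Let $W=\sum_k\|g_k-b\Delta x_k\|^2$. The Cauchy–Schwarz inequality gives $G_1\le bV+\sqrt{VW}$. If $L=b$, then $W=0$ and the result follows.

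Otherwise, $K-\frac b2\|\cdot\|^2$ is convex with an $(L-b)$-Lipschitz gradient. Its Bregman distance is therefore at least the squared difference of its gradients divided by $2(L-b)$ [12, Theorem 2.1.5]. Hence

$$\mathcal D_1\ge\frac{bV}2+\frac W{2(L-b)}.$$

With $\gamma=\sqrt{L/b}-1$, we obtain

$$G_1\le bV+\frac{\gamma bV}2+\frac W{2\gamma b}=(2+\gamma)\Big(\frac{bV}2+\frac W{2(L-b)}\Big)\le(2+\gamma)\mathcal D_1.\qquad\square$$

## 3 Convergence below the Threshold

**Proposition 1** *Assume that*

(i) *(A1)–(A4) hold,*

(ii) *$\pi$ is a weight vector and $\lambda\ge2$,*

(iii) *$\rho\tau^2\delta<\beta$, where $\delta=d+\frac12-\frac1\lambda$.*

*Then there is $\epsilon_0>0$, depending only on $\beta,\ell,\tau,b,\rho,d,\lambda,\pi$, with the following property. If $\epsilon\le\epsilon_0$ and every initial segment $x^0,\dots,x^N$ of the primal iterates satisfies (7), then $\sum_k\|x^k-x^*\|^2<\infty$ and $(x^k,p^k)$ converges to a solution of (2)–(3).*

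**Proof.** Let $\epsilon\le1$, and set

$$u_k=x^k-x^*,\quad v_k=p^k-p^*,\quad\theta_k=\Theta(x^k)-\Theta(x^*),\quad f_k=F(x^k)-F(x^*).$$

The symbol $\Delta$ always denotes a backward difference. Let $a(y)\ge0$ be the left-hand side of (2), and let $e(p)=-\langle\Theta(x^*),p-p^*\rangle\ge0$. Write $a_k=a(x^k)$ and $e_k=e(p^k)$. For $k\ge1$, $y\in X$ and $p\in C^*$, steps (4) and (5) give

$$a_k-a(y)-\langle f_{k-1},y-x^k\rangle-\langle v_{k-1},\Theta(y)-\Theta(x^k)\rangle\le\tfrac1\epsilon\langle g_k,y-x^k\rangle, \tag{8}$$

$$e_k-e(p)+\langle\theta_k-d\Delta\theta_k,\,p-p^k\rangle\le\tfrac1\rho\langle\Delta p_k,p-p^k\rangle. \tag{9}$$

Let $E_k=D(x^*,x^k)/\epsilon+\|v_k\|^2/(2\rho)$. Adding (8) at $y=x^*$ to (9) at $p=p^*$, and using (6), we get

$$\begin{aligned}E_k-E_{k-1}+a_k+e_k&+\langle f_{k-1},u_k\rangle+\frac{D(x^k,x^{k-1})}\epsilon+\frac{\|\Delta p_k\|^2}{2\rho}\\&\le\langle\theta_k,\Delta p_k\rangle-d\langle v_k,\Delta\theta_k\rangle.\end{aligned} \tag{10}$$

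*Negligible terms.* Fix $N\ge1$, and extend all sequences as constants outside $[0,N]$. Unmarked sums run over $1\le k\le N$. Define

$$S=\sum_{k=0}^N\|u_k\|^2,\quad U=\frac{\mathcal D_1}\epsilon,\quad P=\frac1\rho\sum\|\Delta p_k\|^2,\quad Q=\sum\langle\theta_k,\Delta p_k\rangle,$$

and $Z=E_N+S+U+P$. We write $\mathcal A\preceq\mathcal B$ if

$$\mathcal A\le\mathcal B+c\sqrt\epsilon\,Z+c_0\qquad\text{for all }N.$$

Here $c$ depends only on the constants listed in the statement. The number $c_0$ may depend on $\epsilon$ and on the sequence, but not on $N$. We write $\mathcal A\approx\mathcal B$ if both $\mathcal A\preceq\mathcal B$ and $\mathcal B\preceq\mathcal A$.

Strong convexity of $K$ and the definition of $Z$ yield

$$\sum\|\Delta x_k\|^2+\|u_N\|^2\le c\epsilon Z,\qquad S+\sum\|\Delta p_k\|^2+\|v_N\|^2\le cZ.$$

Therefore $\langle v_N,\theta_N\rangle\approx0$. By the Cauchy–Schwarz inequality, the same holds for any sum that pairs one of $\Delta x,\Delta\theta,\Delta f$ with a fixed shift of one of $u,f,\Delta p$.

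In particular, $\beta S\preceq\sum\langle f_{k-1},u_k\rangle$. Moreover, for each fixed $j\ge0$,

$$-\sum\langle v_{k-j},\Delta\theta_k\rangle\approx Q. \tag{11}$$

Indeed, for $j=1$ the left-hand side equals $Q-\langle v_N,\theta_N\rangle+\langle v_0,\theta_0\rangle$. Increasing $j$ by one adds $\sum\langle\Delta p_{k-j},\Delta\theta_k\rangle\approx0$.

Summing (10) now gives

$$E_N+\beta S+U+\frac P2+\sum(a_k+e_k)\preceq(1+d)Q. \tag{12}$$

*Neighboring primal iterates.* Take $y=x^{k+t}$ in (8) and sum over $k$. We have $\sum(a_{k+t}-a_k)\le ta_N$, and the terms containing $f$ are negligible. Expanding $\theta_{k+t}-\theta_k$ into $t$ differences and applying (11), we find

$$tQ\preceq ta_N+G_t/\epsilon.$$

The finitely many initial terms lost in shifting the indices are absorbed in $c_0$. Multiplying by $\pi_t$, summing over $t$ and using (7), we obtain

$$Q\preceq a_N+\lambda U. \tag{13}$$

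*Neighboring dual iterates.* Summing (9) at $p=p^{k-1}$ gives $P+e_N\preceq Q$. Summing it at $p=p^{k+1}$, and using $\sum\langle\Delta p_k,\Delta p_{k+1}\rangle\le\rho P$, gives $Q\preceq P+e_N$. Young's inequality also gives $2Q\le\rho\tau^2S+P$. Hence

$$Q\approx P+e_N,\qquad0\preceq Q\preceq\rho\tau^2S. \tag{14}$$

*Summability.* By (13) and (14), we have $Q/\lambda\preceq U+a_N$ and $Q/2\preceq(P+e_N)/2$. Substitution in (12) leads to

$$E_N+\beta S+\tfrac12\sum e_k\preceq\delta Q\preceq\max(\delta,0)\,\rho\tau^2S.$$

By (iii), $E_N+S+\sum e_k\preceq0$. Then (14) gives $Q\approx0$, and (12) gives $U+P\preceq0$. Altogether,

$$Z+\sum e_k\le c\sqrt\epsilon\,Z+c_0.$$

Choose $\epsilon_0\le1$ with $c\sqrt{\epsilon_0}\le1/2$. Then $Z+\sum e_k$ is bounded independently of $N$. Thus $\{u_k\}$ and $\{\Delta p_k\}$ are square summable, $\{p^k\}$ is bounded, and $e_k\to0$.

*Convergence of the multipliers.* Let $\bar p$ be a cluster point of $\{p^k\}$. Passing to the limit in (4) shows that $(x^*,\bar p)$ satisfies (2). Since $e(\bar p)=0$, it also satisfies (3).

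We may therefore take $p^*=\bar p$ in (10). The increments of $E_k+d\langle\theta_k,v_k\rangle$ are then bounded above by

$$-\langle f_{k-1},u_k\rangle+\langle\theta_k+d\theta_{k-1},\Delta p_k\rangle,$$

which is absolutely summable. Since $\langle\theta_k,v_k\rangle\to0$, the sequence $\{E_k\}$ converges. It tends to zero along a subsequence, so $p^k\to\bar p$. □

**Theorem 1** *Assume that*

(i) *(A1)–(A4) hold,*

(ii) *$\rho\tau^2(d+q/2)<\beta$.*

*Then $\rho$ is admissible, with an $\epsilon_0$ that depends only on $\beta,\ell,\tau,b,L,\rho,d$. Moreover, $\sum_k\|x^k-x^*\|^2<\infty$ whenever $\epsilon\le\epsilon_0$.*

**Proof.** By Lemma 1, every path satisfies (7) with $\pi_1=1$ and $\lambda=1+\sqrt{L/b}$. Since $\frac12-\frac1\lambda=\frac q2$, Proposition 1 applies. □

## 4 Sharpness of the Threshold

We begin with a cycle that can be checked by hand.

**Example.** Take $X=[-10,10]$, $\Phi(x,y)=(x-20)(y-x)$, $\Theta(x)=x$ and $C=R_+$. Then $\beta=\tau=1$ and the solution is $(0,20)$. Let $d=1$, $\epsilon=1$ and $\rho=0.95$. Let $K'$ be the odd piecewise linear interpolant of the values below, continued with slope $2.4$ outside $X$.

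| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $x^k$ | 10 | 8 | 4 | −1 | −6 | −9 | −10 |
| $K'(x^k)$ | 35.3 | 28.15 | 13.5 | −4.75 | −21.8 | −32.9 | −35.3 |
| $p^k-20$ | −2.85 | 6.65 | 14.25 | 18.05 | 17.1 | 11.4 | 2.85 |

These values satisfy (4)–(5), and by symmetry the orbit has period 12. The slopes of $K'$ lie in $[2.4,\,4.75]$. The stepsize conditions of [8, Theorem 6] read $\epsilon<2.4/1.95$ and $\rho<1$, and both hold. That theorem must therefore be read with the dual step used in its proof, and fails with the displayed one.

For the general case, we use the scalar problem

$$(\mathrm P_\sigma)\qquad X=[-1,1],\quad\Phi(x,y)=(\beta x-\sigma)(y-x),\quad\Theta(x)=\sigma x,\quad C=R_+,$$

with $0<\sigma\le\tau$. It satisfies (A1)–(A3) and (CQ), and its unique solution is $(0,1)$. Put $g=K'$ and $v^k=p^k-1$. When $|x^{k+1}|<1$ and $p^{k+1}>0$, the iteration reads

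$$\begin{aligned}g(x^{k+1})-g(x^k)&=-\epsilon(\beta x^k+\sigma v^k),\\v^{k+1}-v^k&=\rho\sigma[(1-d)x^{k+1}+dx^k].\end{aligned} \tag{15}$$

Let $\mathcal G$ be the set of functions $g$ on $[-1,1]$ with $g(0)=0$ and all difference quotients in $[b,L]$. It is a complete metric space under the uniform distance. Each $g\in\mathcal G$, continued with slope $b$, is the derivative of a kernel satisfying (A4).

**Theorem 2** *Let $b<L$. There is a dense $G_\delta$ subset $\mathcal G_0$ of $\mathcal G$, depending only on $b$ and $L$, with the following property. Whenever $\rho\tau^2(d+q/2)\ge\beta$, there is $\sigma\in(0,\tau]$ such that, for every $K'\in\mathcal G_0$, the algorithm applied to $(\mathrm P_\sigma)$ has nonconstant periodic orbits arbitrarily close to the solution*

(i) *for all sufficiently small $\epsilon$, if the inequality is strict,*

(ii) *for a sequence of stepsizes $\epsilon\to0$, if it is an equality.*

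**Proof.** Set $s=\epsilon\rho\sigma^2$ and $\nu=\beta/(\rho\sigma^2)-d$. Choose $\sigma$ so that $0<\nu<q/2$ in case (i), and $\nu=q/2$ in case (ii). Eliminating $v$ from (15) gives

$$g(x^{k+1})-2g(x^k)+g(x^{k-1})+s\,[x^k+\nu(x^k-x^{k-1})]=0. \tag{16}$$

Conversely, a periodic solution of (16) determines $v$ through the first equation of (15), and the second equation then holds. If the amplitude of $x$ is small, so is that of $v$, and we obtain an orbit of the algorithm. It thus suffices to find nonconstant periodic solutions of (16) with arbitrarily small amplitude.

*A model cycle.* Let $M\ge4$ be even and $\omega=2\pi/M$. Define $h>0$ and the angle $\varphi$ by

$$he^{i\varphi}=\frac{s\,[1+\nu(1-e^{-i\omega})]}{4\sin^2(\omega/2)}.$$

Then $0<\varphi<\nu\omega<\omega/2$. With $\psi=\omega/4-\varphi/2$, put

$$x^k=\cos(k\omega+\psi),\qquad y^k=h\cos(k\omega+\psi+\varphi).$$

The sequence $\{x^k\}$ solves (16) for any $g$ with $g(x^k)=y^k$.

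Since the cosine is even, the points $(x^k,y^k)$ are the points

$$\big(\cos(j\omega\pm\psi),\ h\cos(j\omega\pm(\psi+\varphi))\big)$$

with $j\omega\pm\psi\in(0,\pi)$. Order them by this angle. By the formula for a difference of cosines, the slopes between consecutive points alternate between $h/\kappa$ and $h\kappa$, where

$$\kappa=\frac{\sin(\omega/4+\varphi/2)}{\sin(\omega/4-\varphi/2)}.$$

Convexity of the tangent gives

$$0<\frac{\kappa-1}{\kappa+1}=\frac{\tan(\varphi/2)}{\tan(\omega/4)}<2\nu\le q.$$

Hence $1<\kappa<\kappa_0\le\sqrt{L/b}$, where $\kappa_0=(1+2\nu)/(1-2\nu)$. Both slopes therefore lie strictly between $b$ and $L$ as soon as

$$b\kappa_0\le h\le L/\kappa_0. \tag{17}$$

Call a pair $(s,\nu)$ with $s>0$ and $0<\nu\le q/2$ *resonant* if (17) holds for some even $M\ge4$. For fixed $\nu$ we have $h=sr_M$, where $r_M\to\infty$ and $r_{M+2}/r_M\to1$. In case (i), the interval in (17) has nonempty interior, so all small $s$ give resonant pairs. In case (ii), the values $s=\sqrt{bL}/r_M$ do.

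*Persistence.* Fix a resonant pair. Since $M$ is even, the points $(x^k,y^k)$ are symmetric about the origin. The slope bounds are strict, so these points can be interpolated by an odd function $\hat g\in\mathcal G$ that is affine with slope $h$ near each $x^k$.

For $g=\hat g$, the left-hand side of (16) defines a map $\Psi$ on $M$-periodic sequences. On a small closed ball around $x=(x^k)$, it has the form $\Psi(\xi)=\Lambda(\xi-x)$. The matrix $\Lambda$ is circulant, with eigenvalues

$$-h|1-z|^2+s[1+\nu(1-\bar z)],\qquad z^M=1.$$

For $z\ne\pm1$, the imaginary part is nonzero. For $z=1$, the value is $s$. For $z=-1$, it is negative, because $h\ge s/2$ and $\nu<1/2$. Thus $\Lambda$ is invertible.

Shrink the ball so that it lies in $(-1,1)^M$ and contains no constant sequence. If a continuous map $\tilde\Psi$ is uniformly close to $\Psi$, then $\xi\mapsto\xi-\Lambda^{-1}\tilde\Psi(\xi)$ maps the ball into itself. By Brouwer's theorem, $\tilde\Psi$ has a zero there.

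Consequently, there are $\eta>0$ and an open neighborhood $\mathcal U$ of $(s,\nu)$ such that (16) has a nonconstant periodic solution in $(-1,1)$, for all parameters in $\mathcal U$ and all $g\in\mathcal G$ within distance $\eta$ of $\hat g$.

*Rescaling.* For $j\ge1$, let $O_j$ be the set of $g\in\mathcal G$ such that

$$\sup_{|x|\le1}|g(rx)/r-\hat g(x)|<\eta\quad\text{for some }r\in(0,1/j).$$

For $g\in O_j$ and parameters in $\mathcal U$, rescaling gives a nonconstant periodic solution of (16) with amplitude less than $1/j$.

The set $O_j$ is open. It is also dense: given $g\in\mathcal G$, replace it on $[-r,r]$ by $r\hat g(x/r)$, and shift its two outer parts by constants to restore continuity. This changes $g$ by at most $2Lr$.

Countably many neighborhoods $\mathcal U$ cover all resonant pairs. Let $\mathcal G_0$ be the intersection of the corresponding sets $O_j$, over these neighborhoods and all $j$. Baire's theorem completes the proof. □

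Mollification shows that each $O_j$ contains derivatives of $C^\infty$ kernels. Hence smoothness does not improve (1) if $\epsilon_0$ must depend only on the constants listed in Theorem 1.

**Proposition 2** *Let $K$ satisfy (A4) and be of class $C^2$ near some point. If $\rho\tau^2d>\beta$, then $\rho$ is inadmissible for some problem with compact $X$ that satisfies (A1)–(A3) and (CQ). For quadratic $K$, this also holds when $\rho\tau^2d=\beta$.*

**Proof.** Place $(\mathrm P_\tau)$ on a segment centered at the given point. Let $g$ be the derivative of $K$ along that segment, and set $\alpha=\epsilon/g'(0)$. At the solution, the Jacobian of the iteration (15) has

$$\text{trace}=2-\alpha[\beta+(1-d)\rho\tau^2],\qquad\det=1+\alpha(\rho\tau^2d-\beta).$$

Its discriminant is $-4\alpha\rho\tau^2+O(\alpha^2)$, so its eigenvalues are nonreal for small $\epsilon$.

If $\rho\tau^2d>\beta$, both eigenvalues have modulus greater than one. An orbit can then converge to the solution only by reaching it exactly. By (15), a predecessor $(x,v)$ of the solution satisfies $v=-\rho\tau dx$ and

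$$g(x)-g(0)=\epsilon(\beta-\rho\tau^2d)x.$$

Since $g$ is increasing, $x=v=0$. Thus only the constant orbit converges to the solution.

If $K$ is quadratic and $\rho\tau^2d=\beta$, the iteration is linear near the solution and conjugate to a rotation. □

**Corollary 1** *Fix $\beta,\tau,\rho>0$ and $d\in R$, and consider all problems satisfying (A1)–(A3).*

(i) *For given $0<b\le L$, the stepsize $\rho$ is admissible for all these problems and all kernels satisfying (A4) if and only if (1) holds.*

(ii) *This is so for all $0<b\le L$ if and only if $\rho\tau^2(d+\frac12)\le\beta$.*

**Proof.** Sufficiency in (i) is Theorem 1. Necessity follows from Theorem 2 when $b<L$, and from Proposition 2 when $b=L$. Part (ii) follows because $q$ ranges over $[0,1)$. □

In particular, every dual stepsize is guaranteed to be admissible exactly when $d\le-q/2$. Half a step of extrapolation suffices for all kernels, and no smaller amount does.

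## 5 Piecewise Smooth Kernels

The kernels of Theorem 2 have oscillating curvature at arbitrarily small scales. We now show that finitely many jumps of the curvature, whatever their size, create no delay.

We call $K$ **piecewise $C^2$** if finitely many hyperplanes cut $R^n$ into closed cells, on each of which $K$ agrees with a function of class $C^2$ on $R^n$. This covers $C^2$ kernels, as well as quadratic kernels augmented by coordinatewise Huber terms or by squared violations of linear inequalities.

**Lemma 2** *Let $X$ be compact, and let $K$ be piecewise $C^2$ and satisfy (A4). For every $\lambda>2$, there are a weight vector $\pi$ and a number $\eta>0$ such that (7) holds for every path in $X$ with steps of length at most $\eta$.*

**Proof.** We average over the window lengths $T=2,4,\dots,2^J$. By (6), $G_t=\mathcal D_{t+1}-\mathcal D_t-\mathcal D_1$. Hence

$$\frac2{T(T-1)}\sum_{t=1}^{T-1}G_t=2\mathcal D_1+\frac{2T}{T-1}\Big(\frac{\mathcal D_T}{T^2}-\mathcal D_1\Big). \tag{18}$$

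The coefficients on the left form a weight vector. Let $\pi$ be the average of these $J$ vectors.

*One window.* Let the distinct hyperplanes have unit normals $n_1,\dots,n_r$. Let $I(k,T)$ index those that meet the convex hull of $x^k,\dots,x^{k+T}$. Consider two Hessians $H,H'$ of pieces of $K$, each taken at a point of this hull that lies in the corresponding cell. We claim that

$$\|(H-H')\xi\|\le\mu\|\xi\|+L\sum_{i\in I(k,T)}|\langle n_i,\xi\rangle|\qquad\forall\xi\in R^n, \tag{19}$$

where $\mu\to0$ as $\eta\to0$ for fixed $J$, uniformly in the path.

To see this, move the two points slightly into the interiors of their cells. Do so in such a way that the segment joining them crosses only hyperplanes of $I(k,T)$, one at a time. On each of the at most $r+1$ subsegments, uniform continuity controls the change of the Hessian. Across hyperplane $i$, the jump has norm at most $L$, and it vanishes on $n_i^\perp$ because $K'$ is continuous. This proves (19), which extends to averages of such Hessians.

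Take $\xi=(x^{k+T}-x^k)/T$. Taylor's formula provides such averages $H,H_1,\dots,H_T$ with $D(x^{k+T},x^k)=\frac{T^2}2\langle H\xi,\xi\rangle$ and

$$D(x^{k+j},x^{k+j-1})=\tfrac12\langle H_j\Delta x_{k+j},\Delta x_{k+j}\rangle\ge\langle H_j\xi,\Delta x_{k+j}-\xi/2\rangle.$$

Let $\alpha_k^2=\frac1T\sum_{j=1}^T\|\Delta x_{k+j}\|^2$. Both $\|\xi\|$ and the mean over $j$ of $\|\Delta x_{k+j}-\xi/2\|$ are at most $\alpha_k$. Thus (19) gives

$$\frac{D(x^{k+T},x^k)}{T^2}-\frac1T\sum_{j=1}^TD(x^{k+j},x^{k+j-1})\le\mu\alpha_k^2+L\alpha_k\sum_{i\in I(k,T)}|\langle n_i,\xi\rangle|.$$

Sum over all integers $k$. Since $\sum_k\alpha_k^2=V$, we obtain

$$\frac{\mathcal D_T}{T^2}-\mathcal D_1\le\mu V+L\sum_{i=1}^r\sqrt{V\,Y_i(T)}, \tag{20}$$

where

$$Y_i(T)=\frac1{T^2}\sum_{k:\ i\in I(k,T)}\langle n_i,x^{k+T}-x^k\rangle^2.$$

*Summation over the scales.* Let $M_k=\sup_{m\ge1}\frac1m\sum_{j=1}^m\|\Delta x_{k+j}\|$. The one-sided maximal inequality of Hardy and Littlewood [6] states that $\sum_kM_k^2\le4V$.

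Fix $i$, and let $z_k$ be the signed distance from $x^k$ to hyperplane $i$. If $i\in I(k,T)$, the polygonal line issued from $x^k$ first meets the hyperplane within some number $m\in\{1,\dots,T\}$ of steps. The least such $m$ does not depend on $T$, and $|z_k|\le mM_k$.

The sum of $T^{-2}$ over the powers of two with $T\ge m$ is at most $4/(3m^2)$. The sum of $z_k^2/T^2$ over all pairs $(k,T)$ with $i\in I(k,T)$ is therefore at most $16V/3$. Reversing the path gives the same bound for $z_{k+T}^2/T^2$. Hence

$$\sum_TY_i(T)\le\tfrac{64}3V\le22V.$$

Averaging (18) over $T$, and using (20) and $V\le2\mathcal D_1/b$, we conclude that

$$\sum_t\pi_tG_t\le\Big[2+\frac8b\Big(\mu+rL\sqrt{22/J}\Big)\Big]\mathcal D_1.$$

It remains to choose $J$ large and then $\eta$ small. □

**Theorem 3** *Assume that*

(i) *(A1)–(A4) hold,*

(ii) *$X$ is compact and (CQ) holds,*

(iii) *$K$ is piecewise $C^2$,*

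(iv) *$\rho\tau^2d<\beta$.*

*Then $\rho$ is admissible, with an $\epsilon_0$ that may depend on the problem and on the kernel.*

**Proof.** Choose $\lambda>2$ with $\rho\tau^2(d+\frac12-\frac1\lambda)<\beta$, and take $\pi$ and $\eta$ from Lemma 2. We show that, for small $\epsilon$, the primal steps of every orbit eventually have length at most $\eta$. Proposition 1 then applies to a tail of the orbit.

Below, $c$ denotes constants independent of $\epsilon\le1$ and of the starting point. By (CQ), there are $\hat x\in X$ and $\gamma>0$ such that $\langle p,\Theta(\hat x)\rangle\le-\gamma\|p\|$ on $C^*$. Define

$$W_k=\frac{D(\hat x,x^k)}\epsilon+\frac{\|p^k\|^2}{2\rho}+d\langle p^k,\Theta(x^k)\rangle.$$

Compactness of $X$ gives $\|\Delta p_k\|\le c$ and

$$\frac{\|p^k\|^2}{4\rho}-c\le W_k\le\frac{\|p^k\|^2}\rho+\frac c\epsilon. \tag{21}$$

Since $\Pi$ is nonexpansive and $\Pi(0)=0$, the sum of the last two terms of $W$ increases by at most $\langle p^{k-1},\Theta(x^k)\rangle+c$ from index $k-1$ to index $k$. On the other hand, (4) at $y=\hat x$ and (6) yield

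$$\langle p^{k-1},\Theta(x^k)\rangle\le-\gamma\|p^{k-1}\|+c+\frac{D(\hat x,x^{k-1})-D(\hat x,x^k)}\epsilon.$$

Hence $W_k\le W_{k-1}-\gamma\|p^{k-1}\|+c$.

By (21), there is a constant $c_1$ such that $W$ decreases by at least one whenever it exceeds $c_1/\epsilon$. It never increases by more than $c$. Thus eventually $W_k\le c_1/\epsilon+c$, and so $\|p^k\|\le c/\sqrt\epsilon$. Finally, (4) at $y=x^k$ gives

$$b\|x^{k+1}-x^k\|\le\epsilon\big(\|F(x^k)\|+\tau\|p^k\|\big)\le c\sqrt\epsilon$$

for all large $k$. This is at most $b\eta$ when $\epsilon$ is small. □

By Proposition 2, for no such kernel can the right-hand side of (iv) be increased.
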